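# On-line complexity, private information and Venn diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several referees take turns tossing a coin. For each coalition of referees one can measure the on-line Kolmogorov complexity of its tosses, and it is known that these complexities do not add up. We determine which values they can take in a group where nobody has private information, that is, where removing any one referee leaves the complexity of the group almost unchanged. The possible values are exactly the sizes of unions of sets in a Venn diagram, up to a small fraction of the group's complexity and a term logarithmic in the number of tosses. The result is stable under small amounts of private information. It gives unconditional linear inequalities for on-line complexity that follow neither from Shearer's inequality nor from the inequalities for ordinary complexity.

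## 1 Coalitions of referees

Imagine a tournament where $k$ referees take turns tossing a coin before the games. Years later it is re-enacted on stage. An actor who plays a referee sees everything that has happened so far and must show the correct side of the coin. How much does he have to memorize? How much does a group of actors need if they may pool their memory?

For a random source, Shannon's theory says that a group needs the sum of what its members need. For an individual record this is false. Bauwens [3], who used a similar theatrical example, showed that every single actor may need almost the whole script. So we should ask which laws replace additivity.

Here is a test case. There are three referees, and any two of them need as much as all three, say $C$ bits. Since two programs can be combined, an average referee needs at least $C/2$ bits. For ordinary complexity this bound is attained by the strings $a$, $b$, $a\oplus b$. We will see that the on-line answer is $2C/3$, as if the script had three chapters and each actor learned two of them. The same picture is correct for any number of referees, as long as none of them has private information.

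We use the framework of Chernov, Shen, Vereshchagin and Vovk [5]. Fix $k\ge2$. A *record of length* $n$ is a sequence
$$x=(X_1,b_1,\dots,X_n,b_n),$$
where the $X_t$ are arbitrary binary strings (external information) and the $b_t$ are bits. The bit $b_t$ is tossed by the referee $i\in\{1,\dots,k\}$ with $i\equiv t \pmod k$.

Prefixes of records form a tree with root $\Lambda$. We write $u\preceq v$ if $u$ is a prefix of $v$. The vertex $(X_1,b_1,\dots,X_t)$ has two sons and *belongs* to the referee who tosses $b_t$. A *coalition* is a non-empty set $S$ of referees, and an *$S$-vertex* is a vertex that belongs to a member of $S$.

**Definition.** An *$S$-semimeasure* is a non-negative function $M$ on the tree such that $M(\Lambda)\le1$, $M(v0)+M(v1)\le M(v)$ for each $S$-vertex $v$, and $M(w)\le M(v)$ for each son $w$ of any other vertex $v$. Let $A_S$ be a lower semicomputable $S$-semimeasure that is maximal up to a constant factor. The *on-line complexity of the coalition $S$* is $KA_S(x)=-\log A_S(x)$. We put $KA_\varnothing=0$. All logarithms are binary.

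This is the on-line a priori complexity of [5], with the tosses of the other referees added to the external information. (The definition in [5] has equality at the other vertices. This makes no difference, since the values can be raised.) By [5, Theorem 5], $KA_S(x)$ differs by $O(\log n)$ from the length of the shortest interactive program that makes the tosses of $S$. Hence our results also hold for program lengths.

Clearly $KA_S(x)\le n+O(1)$. Replacing $A_S$ by $2^{-k}\sum_{T\supseteq S}A_T$, we may assume that $KA_S\le KA_T$ for $S\subseteq T$. There is also an analogue of Shearer's inequality [6]. If rational weights $\lambda_T\ge0$ satisfy $\sum_{T\ni i}\lambda_T\ge1$ for all $i\in S$, then
$$KA_S\le\sum_T\lambda_T\,KA_T+O(1).\tag{1}$$
Indeed, $\prod_T A_T^{\lambda_T}$ is an $S$-semimeasure by Hölder's inequality.

The earlier work is mostly about laws that fail. Muchnik [9] constructed a non-random sequence whose odd bits and even bits are both on-line random. Barmpalias and Liu [1, 2] extended this to other restrictions on betting and studied the dimension of such sequences. Bauwens [3] obtained the result mentioned above for every $k$, as well as an upper bound for the failure of additivity in terms of the length. Bauwens and Marchenko [4] proved that additivity holds for space-bounded complexity. We know of no earlier homogeneous linear inequality for the $KA_S$ that goes beyond (1).

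## 2 Venn diagrams

Let $R$ be a coalition. Any function $f$ on the subsets of $R$ with $f(\varnothing)=0$ can be written uniquely as
$$f(S)=\sum_{I\subseteq R,\ I\cap S\ne\varnothing}\alpha_I,
\qquad\text{where}\quad
\alpha_I=\sum_{J\subseteq I}(-1)^{|J|+1}f\bigl((R\setminus I)\cup J\bigr).\tag{2}$$
The numbers $\alpha_I$, for non-empty $I$, are the *atoms* of $f$. They are the areas of the regions in the usual information diagram [10], and they may be negative.

**Definition.** We call $f$ a *coverage function* if all its atoms are non-negative.

In other words, there are sets, one for each referee, such that $f(S)$ is the measure of the union of the sets of the members of $S$. The example we need is $S\mapsto\max_{i\in S}a_i$ for non-negative integers $a_i$. This maximum counts the integers $t\ge1$ for which $S$ meets $\{i:a_i\ge t\}$, so it is a coverage function.

The atom $\alpha_{\{i\}}=f(R)-f(R\setminus i)$ is what the group saves when $i$ leaves it.

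**Definition.** The *private information* in the coalition $R$ is
$$P_R(x)=\sum_{i\in R}\bigl(KA_R(x)-KA_{R\setminus i}(x)\bigr).$$

**Theorem 1.** *For every $k$ and $\varepsilon>0$ there is a constant $c$ with the following property. For every record $x$ of length $n\ge2$ and every coalition $R$ with $|R|\ge2$ there is a coverage function $h$ on $R$ such that, for all coalitions $S\subseteq R$,*
$$h(S)-1\ \le\ KA_S(x)\ \le\ h(S)+\varepsilon\,KA_R(x)+c\,P_R(x)+c\log n .$$

Nothing is assumed about the external information or about the referees outside $R$. To state the converse, we pass to the limit.

**Definition.** A function $f$ on the subsets of $R$ is *attainable* if there are records $x_m$ of lengths $n_m\ge2$ and numbers $\lambda_m>0$ such that $\lambda_m/\log n_m\to\infty$ and $KA_S(x_m)/\lambda_m\to f(S)$ for all $S\subseteq R$.

**Theorem 2.** *Every coverage function is attainable. If $|R|\ge2$ and $f(R\setminus i)=f(R)$ for all $i\in R$, then $f$ is attainable if and only if it is a coverage function.*

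For example, suppose that $f$ takes the value $C$ on a triple of referees and on each pair inside it. Then the possible values on single referees are exactly those with $f(i)\le C$ and $f(1)+f(2)+f(3)\ge2C$.

The idea of the proof of Theorem 1 is as follows. We enumerate all records that are no more complex than $x$, and look at the earlier records that branch off the path to $x$. This is done one scale at a time. If there is a large side branch, the owner of the branching vertex has some private information (Section 4). Otherwise we see a path with small pieces attached to it, say $n_i$ of them at vertices of referee $i$. A coalition $S$ then has to pay about $\log\sum_{i\in S}n_i$ bits, and cannot pay much less (Section 5). This quantity is close to $\max_{i\in S}\log n_i$, which is a coverage function.

## 3 Side branches

Two different records of the same length *split* at their longest common prefix.

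**Definition.** A set of records of the same length is an *$S$-set* if any two of its elements split at an $S$-vertex. For a set $Y$ of records of the same length, $\|Y\|_S$ is the largest size of an $S$-set contained in $Y$.

Up to scaling, $\|Y\|_S$ is the upper probability of [5]; the same norms appear in [3]. For $S\subseteq T$, every $S$-set is a $T$-set.

**Lemma 1.** (a) *If $Z$ is an $S$-set of records that extend $u$, then $\sum_{z\in Z}A_S(z)\le A_S(u)$.*

(b) *Let $\pi$ range over a decidable prefix-free set of strings. Let $V_\pi\ge0$ be a function on the records of some length computed from $\pi$, lower semicomputable uniformly in $\pi$. Assume that the sum of $V_\pi$ over every $S$-set is at most $1$. Then $KA_S(x)\le-\log V_\pi(x)+|\pi|+O(1)$.*

*Proof.* Part (a) follows by induction from the leaves. For (b), let $M_\pi(v)$ be the supremum of the sums of $V_\pi$ over the $S$-sets whose elements extend $v$ (zero if $v$ is too long). The union of two $S$-sets lying below the two sons of an $S$-vertex is an $S$-set. So $M_\pi$ is an $S$-semimeasure, and $\sum_\pi2^{-|\pi|}M_\pi$ is a lower semicomputable one. $\square$

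Until the end of Section 5 we fix a coalition $R$ with $|R|\ge2$, a power of two $K\ge16$, and a list $E$ of different records of length $n$. The words "earlier" and "last" refer to this list. All records are taken from $E$, and all coalitions are subsets of $R$.

For $v\prec x$, the *side branch* $B(x,v)$ is the set of records that are earlier than $x$ and split from $x$ at $v$. For a coalition $T$ put
$$s_T(x,v)=\begin{cases}\|B(x,v)\|_T&\text{if } v \text{ is a } T\text{-vertex},\\ 0&\text{otherwise.}\end{cases}$$
For $p\preceq x$ put
$$\mu_T(x,p)=1+\sum_{p\preceq v\prec x}s_T(x,v),\qquad
\rho_T(x,p)=\mu_T(x,p)-\max_{p\preceq v\prec x}s_T(x,v).$$
An empty maximum is zero. We omit the subscript when $T=R$. Both $\mu_T$ and $\rho_T$ are at least $1$, and they do not decrease when $p$ moves toward the root.

The quantity $\mu_T$ is the mass that $x$ sees below $p$ when it arrives. In $\rho_T$ we discard the largest side branch. The reason is that a later record may enter one of the side branches, and part (c) of the next lemma shows that it still sees the rest of the mass.

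**Lemma 2.** (a) *$\mu_T(x,p)$ is the largest size of a $T$-set whose elements extend $p$ and whose last element is $x$.*

*Now let $y$ be earlier than $x$ and split from $x$ at a $T$-vertex $v$.*

(b) *If $w$ is the son of $v$ on the path to $y$, then $\mu_T(y,w)\le s_T(x,v)$.*

(c) *For $q\preceq y$, let $J(q,v)$ be the set $\{u:q\preceq u\preceq v\}$ if $q\preceq v$, and the set $\{v\}$ otherwise. Then*
$$\sum_{u\in J(q,v)}s_T(x,u)\ge\rho_T(y,q).$$

*Proof.* (a) Such a set consists of $x$ and of $T$-sets in the side branches at $T$-vertices. Conversely, every such union is a $T$-set.

(b) The record $y$, and all earlier records that extend $w$, lie in $B(x,v)$. Apply (a) to $y$.

(c) If $w\preceq q$, use (b). Otherwise $q\preceq v$. For $u\prec v$ we have $B(y,u)\subseteq B(x,u)$. Together with (b), this shows that the sum is at least
$$\sum_{q\preceq u\prec v}s_T(y,u)+\mu_T(y,w)=\mu_T(y,q)-s_T(y,v)\ge\rho_T(y,q).\qquad\square$$

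## 4 Irregular scales and private information

**Definition.** An integer $j\ge0$ is an *irregular scale* for $x$ if there is a vertex $v\prec x$, with son $w$ on the path to $x$, such that
$$\mu(x,w)\le K^{j+1}\quad\text{and}\quad s(x,v)>K^j .$$
The other scales are *regular*.

A coalition without referee $i$ does not have to divide its semimeasure at a vertex of $i$. So it can give $x$ some of the weight that was already spent on the side branch there. We now show that the gains obtained at different vertices can be multiplied.

Let $\varphi(z)=\sqrt z/(2K)$ for $z\ge1$ and $\varphi(z)=0$ for $0\le z<1$. This function is non-decreasing. For $v\prec x$ with son $w$ on the path to $x$, put
$$z(x,v)=\frac{K\,s(x,v)}{\mu(x,w)}.$$
For $i\in R$ and $p\preceq x$, let $g_i(x,p)$ be the product of the numbers $1+\varphi(z(x,v))$ over all vertices $v$ of referee $i$ with $p\preceq v\prec x$.

**Lemma 3.** *Let $Z$ be an $(R\setminus i)$-set whose elements extend $p$ and whose last element is $x$. Then*
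$$\sum_{y\in Z}g_i(y,p)\le\mu(x,p).$$

*Proof.* We use induction on $p$, from the leaves to the root. For $p=x$ both sides equal $1$. Otherwise let $w$ be the son of $p$ on the path to $x$.

If $p$ is not an $R$-vertex, all elements of $Z$ extend $w$, and both sides are the same as for $w$.

Let $p$ be an $(R\setminus i)$-vertex. By induction, the elements below $w$ contribute at most $\mu(x,w)$. The elements below the other son $w'$, if there are any, contribute at most $\mu(y,w')$, where $y$ is the last of them. By Lemma 2(b) this is at most $s(x,p)$. The total is at most $\mu(x,p)$.

Finally, let $p$ belong to $i$. Then all elements of $Z$ extend $w$. Write them in the order of the list as $y_1,\dots,y_m=x$, and put
$$G_r=\sum_{l\le r}g_i(y_l,w),\qquad \sigma=s(x,p).$$
The induction hypothesis, applied to $\{y_1,\dots,y_r\}$, gives $G_r\le\mu(y_r,w)$. Also $s(y_r,p)\le\sigma$, since $B(y_r,p)\subseteq B(x,p)$. Hence $z(y_r,p)\le K\sigma/G_r$. The factors at $p$ therefore increase the sum $G_m$ by at most
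$$\sum_{r=1}^m(G_r-G_{r-1})\,\varphi\!\left(\frac{K\sigma}{G_r}\right)\le\int_0^{K\sigma}\frac1{2K}\sqrt{\frac{K\sigma}{t}}\,dt=\sigma .$$
The total is at most $\mu(x,w)+\sigma=\mu(x,p)$. $\square$

**Lemma 4.** *The number of irregular scales for $x$ is at most $2K\sum_{i\in R}\log g_i(x,\Lambda)$.*

*Proof.* Only $R$-vertices can make a scale irregular. Let $v$ be such a vertex, with son $w$, and put $z=z(x,v)$. The scales that it makes irregular satisfy $\mu(x,w)/K\le K^j<s(x,v)$. So $z>1$, and there are at most $1+\log_Kz$ of them. Using concavity of the logarithm, the inequality $1+\sqrt z\ge2z^{1/4}$, and $K\ge16$, we get
$$2K\log(1+\varphi(z))\ge\log(1+\sqrt z)\ge1+\tfrac14\log z\ge1+\log_Kz .$$
It remains to sum over $v$. $\square$

## 5 Windows and types

**Definition.** The *window* of $x$ at scale $j$ is
$$W_j(x)=\{p\preceq x:\ \mu(x,p)\le K^j\}.$$
It is a path that ends at $x$. Its vertex closest to the root is its *top*, denoted by $q_j(x)$.

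Windows grow with $j$. We now assign to each record a sequence of *entries* $e_0(x),e_1(x),\dots$. Its *type* $\theta_j(x)$ is the sequence of its first $j$ entries. The definition is by induction on $j$, for all records at once.

If $j$ is irregular for $x$, then $e_j(x)$ is the symbol $*$.

Now let $j$ be regular for $x$, and let $p=q_{j+1}(x)$. For $i\in R$, call $y$ an *$i$-neighbour* of $x$ if

- $y$ is earlier than $x$, and $\theta_j(y)=\theta_j(x)$;
- $y$ splits from $x$ at a vertex $v\succeq p$ of referee $i$;
- $p\notin W_j(y)$.

The *range* of this neighbour is the set $J(q_j(y),v)$ from Lemma 2(c). It is an interval of the path from $p$ to $x$, because the last two conditions give $p\preceq v$ and $p\prec q_j(y)$.

Let $n_i$ be the largest number of pairwise disjoint ranges of $i$-neighbours. Let $a_i$ be the least non-negative integer such that $n_i\le2^{a_i+1}$. The entry $e_j(x)$ is the vector $(a_i)_{i\in R}$.

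Note that the types of $x$ can be computed from the part of the list that ends with $x$.

For a type $\theta$, let $|\theta|$ be its length and $d(\theta)$ the number of stars in it. Put
$$h_\theta(S)=\sum_{\text{vector entries }(a_i)\text{ of }\theta}\ \max_{i\in S}a_i .$$
This is a coverage function. The next two lemmas bound the norms by $2^{h_\theta}$ from both sides.

**Lemma 5.** *If $\theta=\theta_j(x)$, then $\rho_T(x,q_j(x))\ge2^{h_\theta(T)}$ for every coalition $T$.*

*Proof.* For $j=0$ the right-hand side is $1$. Assume the claim for $j$ and all records, and let $\theta=\theta_j(x)$. If the next entry of $x$ does not increase the value at $T$, the claim for $j+1$ follows from the monotonicity of $\rho_T$.

Otherwise this entry is a vector, and $\max_{i\in T}a_i\ge1$. Take $i\in T$ that attains the maximum. By the choice of $a_i$ we have $n_i-1\ge2^{a_i}$. Consider $n_i$ disjoint ranges of $i$-neighbours. By Lemma 2(c) and the induction hypothesis for these neighbours, the sum of $s_T(x,u)$ over each range is at least $2^{h_\theta(T)}$. Discarding the largest term affects at most one range. Therefore
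$$\rho_T(x,q_{j+1}(x))\ge(n_i-1)\,2^{h_\theta(T)}\ge2^{a_i+h_\theta(T)}.\qquad\square$$

For a type $\theta$ of length $j$ and a vertex $p$, let
$$Y(\theta,p)=\{x\in E:\ \theta_j(x)=\theta,\ p\in W_j(x)\}.$$

**Lemma 6.** *For all $\theta$, $p$ and $S$,*
$$\|Y(\theta,p)\|_S\le(6k)^{|\theta|}\,K^{d(\theta)}\,2^{h_\theta(S)}.$$

*Proof.* We use induction on $|\theta|$. Let $Z\subseteq Y(\theta,p)$ be a finite non-empty $S$-set, and let $x$ be its last element. Since $Z$ is also an $R$-set, Lemma 2(a) gives
$$|Z|\le\mu(x,p)\le K^{|\theta|}.$$
This settles the case where $\theta$ is empty or consists only of stars. In the other two cases we cover $Z$ by a few sets $Y(\theta',\cdot)$, where $\theta'$ is a shorter prefix of $\theta$.

*Case 1: $\theta$ is a type $\theta'$ of length $j$ followed by a vector $(a_i)$.*

Let $p'=q_{j+1}(x)$, so that $p'\preceq p$. The record $x$ lies in $Y(\theta',x)$. Any other $y\in Z$ splits from $x$ at a vertex $v\succeq p$ of some referee $i\in S$. So either $y\in Y(\theta',p')$, or $y$ is an $i$-neighbour of $x$.

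If a finite family of intervals has at most $n_i$ pairwise disjoint members, then some $n_i$ points meet all of them. Choose such a set of vertices for the ranges of the $i$-neighbours. Let $u$ be a chosen vertex in the range of $y$.

We claim that the son of $u$ on the path to $y$ lies in $W_j(y)$. This is clear if $q_j(y)\preceq u$. Otherwise $u=v$. Since $v\in W_{j+1}(x)$ and $j$ is regular for $x$, we have $s(x,v)\le K^j$, and the claim follows from Lemma 2(b).

For a given $u$ there are at most two possibilities for this son. It is either on the path to $x$, or it is the second son of the vertex $u=v$. Thus the number of sets $Y(\theta',\cdot)$ needed to cover $Z$ is at most
$$2+2\sum_{i\in S}n_i\le6k\cdot2^{\max_{i\in S}a_i}.$$
The induction hypothesis gives the required bound.

*Case 2: $\theta$ is a type $\theta'$ of length $j\ge1$ that ends with a vector, followed by $m\ge1$ stars.*

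It is enough to cover $Z$ by $4K^m+2$ sets $Y(\theta',\cdot)$, since $4K^m+2\le(6kK)^m$. Two such sets cover $x$ and all $y\in Z$ with $p\in W_j(y)$.

Let $y$ be one of the remaining records. The top $q_j(y)$ is a proper extension of $p$, so it has a father $v$, and $\mu(y,v)>K^j$. The scale $j-1$ is regular for $y$. Hence $s(y,u)\le K^{j-1}$ whenever $v\preceq u\prec y$. It follows that
$$\rho(y,q_j(y))\ge K^j-2K^{j-1}\ge K^j/2.\tag{3}$$

Among the remaining records, select one whose top $q_j(y)$ is farthest from the root. Remove all remaining records that pass through this top; their windows contain it. Repeat until nothing is left. We obtain records $y_1,\dots,y_r$ with pairwise disjoint windows, and the $r$ sets $Y(\theta',q_j(y_l))$ cover all the remaining records. We have to show that $r\le4K^m$.

Consider the subtree formed by the paths from $p$ to $y_1,\dots,y_r$ and $x$. It has $r+1$ leaves and branches only at $R$-vertices, which have two sons. So it has exactly $r$ branching vertices. The windows are disjoint, so at least $r/2$ of them contain at most one branching vertex.

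For each such window $W_j(y_l)$, and each non-branching $R$-vertex $u$ in it, take a largest $R$-set in $B(y_l,u)$. These sets hang off the subtree at different $R$-vertices. Hence, together with $y_1,\dots,y_r$ and $x$, they form an $R$-set. Its elements extend $p$, and its last element is $x$. By (3), each of our windows contributes at least $K^j/2$ elements to it, counting $y_l$ itself. Lemma 2(a) now gives
$$\frac r2\cdot\frac{K^j}2\le\mu(x,p)\le K^{j+m},$$
as required. $\square$

## 6 Proof of Theorem 1

Fix a power of two $K\ge16$, to be chosen at the end. The constants in $O(\cdot)$ may depend on $k$ and $K$.

Let $x$ and $R$ be given. For each coalition $S\subseteq R$ put $c_S=\lfloor KA_S(x)\rfloor+1$, and let $C=c_R$. As in the off-line theory of information inequalities [7], we consider all objects that obey the same complexity bounds as $x$. Let $E$ be the set of records $y$ of length $n$ such that
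$$A_S(y)>2^{-c_S}\quad\text{for all coalitions }S\subseteq R.$$
This set contains $x$. It can be enumerated given $n$ and the numbers $c_S$, which take $O(\log n)$ bits. The order of enumeration makes $E$ a list. By Lemma 1(a), $\|E\|_S\le2^{c_S}$.

Let $L=\lceil C/\log K\rceil$. Since $\mu(x,\Lambda)\le2^C\le K^L$, the root lies in $W_L(x)$. Put $\theta=\theta_L(x)$ and $h=h_\theta$.

*The lower bound.* By Lemmas 5 and 2(a),
$$2^{h(S)}\le\mu_S(x,\Lambda)\le\|E\|_S\le2^{c_S}.$$
Hence $h(S)\le KA_S(x)+1$. In particular, $h(R)\le C$.

*The number of stars.* Consider the function equal to $2^{-C}g_i(y,\Lambda)$ for $y\in E$ and to zero elsewhere. It is lower semicomputable given the parameters of $E$. By Lemma 3, its sum over every $(R\setminus i)$-set is at most $1$. So Lemma 1(b) gives
$$KA_{R\setminus i}(x)\le C-\log g_i(x,\Lambda)+O(\log n).$$
Summing over $i\in R$ and using Lemma 4, we get
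$$d(\theta)\le2K\,P_R(x)+O(\log n).\tag{4}$$

*The description of the type.* For each entry we use one bit to say whether it is a star. Each coordinate $a_i$ of a vector takes at most $2\log(1+a_i)+1$ bits in a self-delimiting code. The largest coordinates of the vector entries add up to $h(R)\le L\log K$. By concavity of the logarithm, the whole type takes at most
$$L\bigl(k+1+2k\log(1+\log K)\bigr)$$
bits.

*The upper bound.* The set $Y(\theta,\Lambda)$ contains $x$, and it can be enumerated given $\theta$ and the parameters of $E$. Divide its indicator function by the bound of Lemma 6 and apply Lemma 1(b). We obtain
$$KA_S(x)\le h(S)+d(\theta)\log K+\gamma L+O(\log n),$$
where
$$\gamma=\log(6k)+k+1+2k\log(1+\log K).$$
Choose $K$ so large that $\gamma\le\varepsilon\log K$. Then $\gamma L\le\varepsilon\,KA_R(x)+O(1)$, and (4) completes the proof. $\square$

**Remark.** The coefficient of $P_R$ given by this proof is $2K\log K$. For $\varepsilon\le1$ one can take $\log K=O\bigl((k/\varepsilon)\log(k/\varepsilon)\bigr)$.

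## 7 Records with prescribed complexities

*Proof of Theorem 2.* Let $f$ be attainable, with $f(R\setminus i)=f(R)$ for all $i\in R$. Then $P_R(x_m)/\lambda_m\to0$. By Theorem 1, for every $\varepsilon>0$ the function $f$ is within $\varepsilon f(R)$ of the cone of coverage functions. This cone is closed, so it contains $f$.

It remains to attain every coverage function. We use a diagonalization of the kind used by Bauwens [3]. The set of attainable functions is closed under limits and under multiplication by positive numbers. So we may assume that there is a list $I_1,\dots,I_t$ of coalitions, with $t\ge1$, such that $f(S)$ is the number of its members that meet $S$.

All strings of external information will be empty. A *round* consists of $k$ tosses, one by each referee. Fix an integer $a\ge1$, and put $m=2^a$ and $M=2^km$.

We first describe one step. Its input is a record $u$ made of whole rounds, a coalition $I$, and positive rational thresholds $\tau_S$. It enumerates at most $M$ *candidates*, each of which extends $u$ by $M$ rounds.

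In the first candidate $z_1$ all new bits are zeros. When $z_l$ has been enumerated and $l<M$, we wait for a coalition $S$ that meets $I$ and satisfies $A_S(z_l)>\tau_S/m$. If one is found, we say that it *rejects* $z_l$, and we choose $i\in S\cap I$. The next candidate is obtained from $z_l$ by changing the bit of referee $i$ in the $l$th new round to $1$.

The candidate $z_l$ splits from all later ones at this vertex of $i$. So the candidates form an $I$-set. Their $S$-norm is at most $M$, and it equals $1$ if $S$ does not meet $I$.

Assume that $A_S(u)\le\tau_S$ for all $S$. For any candidate $z$, the earlier candidates rejected by $S$ form an $S$-set together with $z$. By Lemma 1(a), each $S$ rejects fewer than $m$ candidates. So there are fewer than $M-1$ rejections, and the process ends by waiting forever at some candidate $z$. This candidate satisfies $A_S(z)\le\tau_S/m$ if $S$ meets $I$, and $A_S(z)\le\tau_S$ otherwise.

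Now start from $\Lambda$ with all thresholds equal to $1$, and go $r$ times through the list $I_1,\dots,I_t$. Each step is run from every candidate of the previous step. After a step with the coalition $I$, the thresholds of the coalitions that meet $I$ are divided by $m$.

The final candidates form an enumerable set whose $S$-norm is at most $M^{rf(S)}$. One of them, $x$, satisfies $A_S(x)\le m^{-rf(S)}$ for all $S$. With $r=2^a$, Lemma 1(b) gives
$$ra\,f(S)\le KA_S(x)\le r(a+k)f(S)+O(a).$$
The length $n=rtkM$ of $x$ satisfies $\log n=O(a)$. It remains to take $\lambda=ra$ and let $a\to\infty$. $\square$

## 8 New inequalities

Theorem 1 can be restated as a family of linear inequalities that hold for all records.

**Theorem 3.** *For every $k$ and $\varepsilon>0$ there is $c$ such that, for every record $x$ of length $n\ge2$ and every $R$ with $|R|\ge2$, all atoms of the function $S\mapsto KA_S(x)$ on $R$ satisfy*
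$$\alpha_I\ge-\varepsilon\,KA_R(x)-c\,P_R(x)-c\log n .$$

*Proof.* By (2), an atom is a signed sum of at most $2^k$ values of the function. The atoms of $h$ are non-negative. Apply Theorem 1 with $\varepsilon/2^k$ in place of $\varepsilon$. $\square$

For three referees and the central atom this says that
$$\begin{aligned}
&KA_{12}+KA_{13}+KA_{23}\le KA_1+KA_2+KA_3+(1+\varepsilon)KA_{123}\\
&\qquad\qquad+c\,(3KA_{123}-KA_{12}-KA_{13}-KA_{23})+c\log n .
\end{aligned}\tag{5}$$

Consider the function $f(S)=\min(|S|,2)$. It gives the entropies of two independent fair bits and their sum modulo $2$. So it satisfies every linear inequality for entropy, and hence every linear inequality for ordinary Kolmogorov complexity [7]. It also satisfies (1). But for $\varepsilon<1/2$, large multiples of $f$ violate (5). Thus (5) is not a consequence of all these inequalities taken together.

The sharp consequences are easiest to state in the limit.

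**Theorem 4.** (a) *Let $|R|=r$ and $1\le t<r$. Let $f$ be attainable, and let $f(S)=f(R)$ for all $t$-element sets $S\subseteq R$. Then*
$$\sum_{i\in R}f(i)\ge(r-t+1)\,f(R),$$
*and the coefficient cannot be improved.*

(b) *The rank function of a matroid is attainable if and only if all circuits of the matroid have at most two elements.*

*Proof.* (a) Attainable functions are monotone, so $f(R\setminus i)=f(R)$ for all $i$. By Theorem 2, $f$ is a coverage function. If $\alpha_I>0$, then $I$ meets every $t$-element set, so $|I|\ge r-t+1$. Therefore
$$\sum_if(i)=\sum_I|I|\,\alpha_I\ge(r-t+1)f(R).$$
Equality holds when $\alpha_I=1$ for $|I|=r-t+1$ and all other atoms are zero. This function is attainable by Theorem 2.

(b) On a circuit $R$ with $r\ge3$ elements the rank is $\min(|S|,r-1)$. Part (a) with $t=r-1$ would give $r\ge2(r-1)$, which is false. If there are no such circuits, the rank of $S$ is the number of classes of parallel non-loop elements that meet $S$. This is a coverage function. $\square$

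**Remark.** For ordinary complexity the coefficient in (a) is only $r/t$. It is attained by the values of a random polynomial of degree less than $t$ at $r$ points. So on-line complexities cannot imitate an erasure code: the best they can do is to repeat each part of the script $r-t+1$ times. For $t=2$ and $r\ge3$, an average referee needs at least a fraction $(r-1)/r$ of the script, instead of one half.

## 9 Private information cannot be ignored

The term with $P_R$ in Theorems 1 and 3 is necessary. To see this, we adapt to three referees an argument of Barmpalias and Liu [2, Lemma 4.5], who use three of the four continuations in a round of two tosses.

**Theorem 5.** *Let $k=3$. For every $r\ge2$ there is a record of length $3r$ whose central atom is at most $-r\log(8/7)+O(\log r)$.*

*Proof.* Again the external information is empty. Let $R=\{1,2,3\}$. For a record $u$ of $l$ rounds put $m_i(u)=4^lA_{R\setminus i}(u)$, and let $F=m_1+m_2+m_3$. Then $F(\Lambda)\le3$.

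Given $u$, enumerate its six continuations $uz$ by one round with $z\ne000,111$. Wait until the approximations $m_i'$ from below show that $F>3$ on all six. If this happens, put
$$\Sigma_b=\sum_{i=1}^3\ \sum_{z\ne000,111;\ z_i=b}m_i'(uz)\qquad(b=0,1).$$
Then $\Sigma_0+\Sigma_1>18$. Choose $b$ with $\Sigma_b>9$, and enumerate also $u\,bbb$.

The four continuations with $z_i=b$ form an $(R\setminus i)$-set. Applying Lemma 1(a) for each $i$ and summing, we get
$$\Sigma_b+F(u\,bbb)\le4F(u).$$
Hence, if $F(u)\le3$, then $F\le3$ on one of the at most seven enumerated continuations.

After $r$ rounds we have enumerated at most $7^r$ records, and one of them has $F\le3$. For this record every pair of referees has complexity at least $2r-\log3$. Every single referee has complexity at most $r+O(1)$, and $KA_R\le r\log7+O(\log r)$. So the central atom is at most $3r-6r+r\log7+O(\log r)$. $\square$

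**Remarks.** **1.** We have described the attainable functions without private information. A description of all attainable functions remains open, even for three referees.

**2.** We do not know whether Theorem 3 holds with $\varepsilon=0$. If it does not, then the inequalities of Theorem 2 are essentially conditional, as happens with some inequalities for entropy [8].

**3.** Theorem 1 is a statement about numbers. It does not produce the chapters of the script as actual strings, one for each atom, from which every coalition could assemble its program. It would be interesting to know whether such strings exist.
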